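# Approximating the Entropy per Letter of Log-Sobolev Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many independent samples are needed to estimate the entropy of a distribution on words of length $d$ over a fixed finite set of letters. When the entropy is linear in $d$, the effective alphabet size of Brautbar and Samorodnitsky is exponential in $d$. Without further assumptions, so is the sample size.

We show that one functional inequality makes the sample size polynomial. Suppose the distribution is the equilibrium of a reversible Markov chain which changes boundedly many letters at a time, changes each letter at a bounded rate, and satisfies a modified log-Sobolev inequality with a bounded constant. Then for every fixed $\epsilon>0$ the entropy can be estimated within $\epsilon d$ from $d^{O(1)}$ samples. The estimator knows only these bounds, and no parametric model is assumed. For such sources with linear entropy, this is a $(1+\epsilon)$-approximation from a sample polylogarithmic in the effective alphabet size.

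The proof rests on a structure theorem. Every measure on $\mathbb R^d$ with log-Sobolev constant $1$ lies within Wasserstein distance $\epsilon\sqrt d$ of a Lipschitz image of a Gaussian measure, with a Lipschitz constant depending only on $\epsilon$. Neither convexity nor smoothness is required.

The results concern sample size rather than running time. Our exponent grows very fast as $\epsilon\to0$, and we show that it cannot stay bounded.

## 1 Introduction

### 1.1 Background

**Sources of long words**

Let $\Sigma$ be a set of $b\ge2$ letters. A source is a distribution $P$ on $\Sigma^d$, so its alphabet has size $q=b^d$. Its first two entropy moments are
$$H(P)=\sum_x P(x)\log\frac1{P(x)},\qquad H_2(P)=\sum_x P(x)\log^2\frac1{P(x)}.$$
We write $\log$ for the binary logarithm and $\ln$ for the natural one, and assume $d\ge2$.

**The setting**

An estimator receives $n$ independent words drawn from $P$ and has no other access to the source. Its cost is $n$.

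**Motivation**

Brautbar and Samorodnitsky [5] proposed that the cost of entropy approximation should be measured by the typical part of the alphabet. They introduced the *effective alphabet size* $q_{ef}(P)=2^{H_2(P)/H(P)}$ for this purpose. Their motivating sources were neural responses recorded as binary words.

For long words a difficulty remains. Since $H_2\ge H^2$, we have $q_{ef}\ge 2^{H}$. A source with positive entropy per letter therefore has an exponentially large effective alphabet, even if its letters are independent. In general this cost cannot be avoided.

**Example 1.1:** Let $P$ be uniform on a random subset of $\{0,1\}^d$ of size $2^{d/10}$. A sample of size $o(2^{d/20})$ almost never contains a repetition, and cannot distinguish $P$ from the uniform distribution. The two entropies differ by a factor of ten. ∎

The words of this source are far from each other. A system whose parts change a few at a time could not pass between them. We ask whether the ability of a system to reach equilibrium quickly by local changes is enough to make its entropy observable.

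### 1.2 Approximation of entropy

We group earlier results by what they assume about the source.

1. *No assumption, additive error.* A constant additive error requires $\Theta(q/\log q)$ samples [20, 13, 23].

2. *No structural assumption, multiplicative error.* For entropy bounded away from zero, Batu, Dasgupta, Kumar and Rubinfeld [4] obtain a constant factor from a fractional power of $q$ samples. In [5], a factor $1/\alpha$ with $\alpha\le1/2$ is obtained from about $q_{ef}^{\alpha}$ samples. Both bounds are exponential in $d$ when $H(P)=\Omega(d)$.

3. *A prescribed model.* Koehler, Heckett and Risteski [15] show that log-Sobolev and related inequalities make score matching and pseudo-likelihood statistically efficient. This is applied to Ising models in [2]. In these results the source is separately assumed to lie in a model class of small complexity. Recent work on low-degree approximation under dependent distributions [8] likewise concerns structured models.

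4. *Convexity.* Eldan [11] shows that polynomially many random points do not determine the volume of a convex body within a constant factor. He asks about the volume radius, which corresponds to the entropy per coordinate.

5. *Stationarity.* Ornstein and Weiss [18] show that stationary codings of i.i.d. processes can be learned in the $\bar d$-metric. Marton and Shields [16] characterize these processes by a concentration property. These are asymptotic statements about a fixed shift-invariant process.

To our knowledge, no subexponential bound on the sample size was known under a log-Sobolev assumption alone.

### 1.3 Our results

For a positive function $F$, let $\mathrm{Ent}_P F=\mathbf E_P F\ln F-\mathbf E_PF\,\ln \mathbf E_PF$.

**Definition 1.2:** A source $P$ is a *$(C,\ell)$-log-Sobolev source* if there are rates $\kappa(x,y)\ge0$, for distinct $x,y$ in its support, with the following properties.

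1. $P(x)\kappa(x,y)=P(y)\kappa(y,x)$.
2. $\kappa(x,y)=0$ if $x$ and $y$ differ in more than $\ell$ places, and $\sum_{y:\,y_i\ne x_i}\kappa(x,y)\le1$ for all $x$ and $i$.
3. For every positive $F$,
$$\mathrm{Ent}_PF\le \frac C2\sum_{x,y}P(x)\kappa(x,y)\,\big(F(x)-F(y)\big)\ln\frac{F(x)}{F(y)}.$$

∎

The third property is the modified log-Sobolev inequality. It says that relative entropy to equilibrium decays like $e^{-t/C}$ along the chain. With $C$ independent of $d$, it is a standard way of proving optimal mixing of the Glauber dynamics, for which $\ell=1$.

**Example 1.3:** The definition holds with $\ell=1$ and $C$ independent of $d$ for product distributions, for spectrally independent spin systems with bounded degrees and bounded marginals [10], and, with high probability, for spin glasses at high temperature [2].

The class is not parametric. If $P$ is a $(C,\ell)$-log-Sobolev source and $P/2\le P'\le2P$, then the rates $P(x)\kappa(x,y)/(2P'(x))$ make $P'$ a $(4C,\ell)$-log-Sobolev source. ∎

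Let $\bar d(P,Q)$ be the least expected fraction of differing letters, over all couplings of $P$ and $Q$.

**Theorem 1.4:** *For all $b,\ell$, $C\ge1$ and $0<\epsilon\le1$ there is a constant $k$ with the following property. For every $d$ there is an estimator which, given $d^k$ samples from any $(C,\ell)$-log-Sobolev source $P$ on $\Sigma^d$, returns a number $\hat H$ and a distribution $\hat P$ such that, with probability at least $0.9$,*
$$|\hat H-H(P)|\le\epsilon d,\qquad \bar d(P,\hat P)\le\epsilon,\qquad \sum_xP(x)\log\frac{P(x)}{\hat P(x)}\le\epsilon d .$$

The last inequality means that the sample also yields a code for the source with redundancy $\epsilon$ per letter.

**Corollary 1.5:** *Fix $b,\ell,C$ and $\alpha,\epsilon\in(0,1]$. For $(C,\ell)$-log-Sobolev sources with $H(P)\ge\alpha d$, a sample of size polynomial in $\log q_{ef}(P)$ gives an estimate with $\hat H\le H(P)\le(1+\epsilon)\hat H$, with probability at least $0.9$.*

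We derive these results from a statement about measures on $\mathbb R^d$. A probability measure $\mu$ satisfies $\mathrm{LSI}(C)$ if
$$\mathrm{Ent}_\mu\, g\le\frac C2\int\frac{|\nabla g|^2}{g}\,d\mu$$
for all smooth positive $g$ with $g$, $1/g$ and $\nabla g$ bounded. The standard Gaussian measure satisfies $\mathrm{LSI}(1)$, so its image under an $L$-Lipschitz map satisfies $\mathrm{LSI}(L^2)$. Our main technical result is a converse, up to a small error per coordinate. We write $W_2$ for the quadratic Wasserstein distance.

**Theorem 1.6:** *Let $0<\epsilon\le1$ and $L=\exp\exp\big((4/\epsilon)^{48}\big)$. If a measure $\mu$ on $\mathbb R^d$ satisfies $\mathrm{LSI}(C)$, then there are $m\le Ld$ and an $L\sqrt C$-Lipschitz map $F:\mathbb R^m\to\mathbb R^d$ such that, for a standard Gaussian vector $G$,*
$$W_2\big(\mu,\ \mathrm{Law}\,F(G)\big)\le\epsilon\sqrt{Cd}.$$

Exact Lipschitz transport from a Gaussian measure is known under convexity or related assumptions on the density, beginning with Caffarelli's theorem [6, 14, 17]. Theorem 1.6 allows an error, and needs only the inequality that such a transport would imply. It is analogous to the theorem of Marton and Shields, with no stationarity assumption.

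**Theorem 1.7:** *For every $0<\epsilon\le1$ there is $k(\epsilon)$ such that, given $C$ and $d^{k(\epsilon)}$ samples from any measure $\mu$ on $\mathbb R^d$ satisfying $\mathrm{LSI}(C)$, an estimator finds $\hat\mu$ with $W_2(\mu,\hat\mu)\le\epsilon\sqrt{Cd}$, with probability at least $0.9$.*

*If $\mu$ is also known to have Fisher information at most $Bd$, the same sample determines its differential entropy within $2\epsilon\sqrt{BC}\,d$ nats.*

Two further results describe the limits of Theorem 1.4. First, it cannot be proved by measuring correlations among a few letters at a time.

**Proposition 1.8:** *Let $f:\{0,1\}^r\to\{0,1\}^d$ be a map in which each input affects at most $w$ outputs and each output depends on at most $w$ inputs. The image of the uniform distribution under $f$ is a $(w,w)$-log-Sobolev source.*

*Consequently, for every $\alpha>0$ there are $w$ and $c>0$ such that, for infinitely many $d$, some binary $(w,w)$-log-Sobolev source has entropy at most $\alpha d$ while any $\lfloor cd\rfloor$ of its letters are independent and uniform.*

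In particular, if pseudorandom generators of linear stretch exist with this two-sided locality, then no estimator as in Theorem 1.4 runs in polynomial time for all choices of the parameters.

Second, the exponent has to depend on the accuracy.

**Proposition 1.9:** *There are absolute constants $C_0,c>0$ such that the following holds for every sufficiently small $\epsilon$ and all large $d$. Estimating the entropy of all binary $(C_0,1)$-log-Sobolev sources within $\epsilon d$, with probability $0.9$, requires at least $d^{\,c\log(1/\epsilon)}$ samples.*

**About the proof.** Start from one random point of $\mu$. Repeatedly add a little Gaussian noise and then undo its effect on the law. The log-Sobolev inequality makes such a process forget its starting point, as in the analysis of the proximal sampler [9]. If each undoing step were Lipschitz, fixing the starting point would exhibit $\mu$ approximately as a Lipschitz function of the noise.

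The exact undoing step need not be Lipschitz. However, on a time scale on which the Fisher information is nearly constant, the heat flow is nearly a Wasserstein geodesic, and a $2$-Lipschitz map nearly undoes it. We choose this scale and this map afresh for the current law at every step. A potential function then controls the accumulated error.

### 1.4 Discussion

The typical set of a log-Sobolev source may be far too large to sample. Theorem 1.6 says that it is nevertheless simple to describe approximately: it is close to the image of independent noise under a polynomial map of bounded degree. The length of this description is what bounds the sample size.

The exponent we obtain is doubly exponential in a power of $1/\epsilon$, whereas the lower bound is logarithmic in $1/\epsilon$. We do not know the true rate. We also do not know whether a Poincaré inequality can replace the log-Sobolev inequality.

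## 2 Log-Sobolev measures and Gaussian images

This section proves Theorem 1.6.

**Notation**

Random vectors take values in $\mathbb R^d$ and have finite second moments. All quantities are taken per coordinate. Thus $\|U\|^2=\mathbf E|U|^2/d$, and $W(U,U')$ is the $W_2$-distance between the laws divided by $\sqrt d$. Differential entropy $h$, relative entropy $D$ and mutual information $I$ are in nats and are divided by $d$. If $U$ has density $\rho$, set
$$J(U)=\|\nabla\ln\rho(U)\|^2,\qquad J(U\,\|\,\nu)=\|\nabla\ln(\rho/\nu)(U)\|^2 .$$

Write $U_t=U+\sqrt{2t}\,Z$, where $Z$ is a fresh standard Gaussian vector, and use the same subscript for laws. A vector is *regular* if it has the form $U_t$ with $t>0$.

We use the following standard facts. Here $U$ is regular, and $U'$ and the law $\nu$ are arbitrary with finite second moments.

- **(F1)** $J(U_t)$ is finite and non-increasing in $t$, and $h(U_t)-h(U)=\int_0^tJ(U_u)\,du$.
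- **(F2)** $W(U,U_t)\le t\sqrt{J(U)}$, and $W(U_t,U'_t)\le W(U,U')$.
- **(F3)** $h(U')\le h(U)+\sqrt{J(U)}\,W(U,U')$. This holds whenever $J(U)$ is finite.
- **(F4)** $h(U'_t)\ge h(U)-W(U,U')^2/(2t)$.
- **(F5)** For $s>0$, $\ D(U\|\nu_s)-D(U_t\|\nu_{s+t})=\int_0^tJ(U_u\|\nu_{s+u})\,du$.

The first four express that the heat flow is the Wasserstein gradient flow of the geodesically convex functional $-h$ [1, Chapters 10 and 11]. In particular, (F3) is the HWI inequality [19], and (F4) is obtained by integrating $\frac{d}{dt}\frac12W(U'_t,U)^2\le h(U'_t)-h(U)$. Fact (F5) is de Bruijn's identity for relative entropy [21, 9].

We also recall some consequences of $\mathrm{LSI}(C)$ for a measure $\mu$ [3, 19]. It implies the Poincaré inequality $\mathrm{Var}_\mu f\le C\,\mathbf E_\mu|\nabla f|^2$, Gaussian concentration of Lipschitz functions, and the transport inequality $W(\nu,\mu)^2\le2C\,D(\nu\|\mu)$. Moreover, $\mu_s$ satisfies $\mathrm{LSI}(C+2s)$.

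**Proof of Theorem 1.6**

The proof has two parts. The first makes no use of the log-Sobolev inequality.

**Proposition 2.1:** *For every regular $Y$ and every $t>0$ there is a $2$-Lipschitz map $T:\mathbb R^d\to\mathbb R^d$ with*
$$W\big(T(Y_t),Y\big)\le5t\sqrt{J(Y)-J(Y_{2t})}.$$

See Section 5.1 for the proof.

For the second part, rescale so that $C=1$. Let $X$ have law $\mu$, and set $\theta=\epsilon^2/16\le1/16$.

**Definition 2.2:** A *move* replaces a random vector $U$ by $U_a$ or by $(T(U_a))_{a'}$, where $0<a,a'\le\theta$ and $T$ is a deterministic $2$-Lipschitz map. A *state* is a pair $(U,s)$, where $s\ge\theta$ and $U$ is obtained from $X_\theta$ by finitely many moves. For a state, let
$$\Delta(U,s)=I(X;U)+D(U\|\mu_s),$$
$$\Phi(U,s)=I(X;U)+\theta^{-4}D(U\|\mu_s)+\theta^{-2}s .$$
∎

In a state, $U$ is regular, and remains so when we condition on $X$. By the chain rule,
$$\Delta(U,s)=\mathbf E_X\,D\big(\mathrm{Law}(U\mid X)\,\|\,\mu_s\big).\tag{1}$$

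**Proposition 2.3:** *If $\Phi(U,s)\le3/(2\theta)$, then one move leads to a state $(U',s')$ for which one of the following holds.*

1. *$\Delta(U',s')\le\theta$ and $s'\le2\theta$.*
2. *$\Phi(U',s')\le\Phi(U,s)-\exp(-3\theta^{-23})$.*

See Section 5.2 for the proof.

Start at the state $(X_\theta,\theta)$. Each coordinate of $X$ has variance at most $1$, so
$$I(X;X_\theta)\le\tfrac12\ln\big(1+\tfrac1{2\theta}\big)\le\tfrac1{4\theta}.$$
Hence $\Phi\le5/(4\theta)$ initially. Apply Proposition 2.3 repeatedly. Since $\Phi\ge0$, its first alternative occurs after
$$N\le1+\tfrac{3}{2\theta}\exp(3\theta^{-23})\le\exp(\theta^{-24})$$
moves. Let $(U,s)$ be the state reached.

We can write $U=F(X,G)$, where $G$ collects all the added noise and has dimension at most $(2N+1)d\le Ld$. The Lipschitz constant in $G$ is at most $1$ at the start. A move increases it from $\Lambda$ to at most $2\Lambda+3$. So $F(x,\cdot)$ has Lipschitz constant at most $2^{N+2}\le L$, for every $x$.

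By (1), some $x$ satisfies $D(F(x,G)\|\mu_s)\le\theta$. The measure $\mu_s$ satisfies $\mathrm{LSI}(2)$, so the transport inequality gives $W(F(x,G),\mu_s)\le2\sqrt\theta$. Also $W(\mu_s,\mu)\le\sqrt{2s}\le2\sqrt\theta$. The total is $4\sqrt\theta=\epsilon$. ∎

## 3 The minimum-distance estimator

We now prove Theorem 1.7. Rescale so that $C=1$, and subtract the mean of the first twenty samples from the remaining ones. By Markov's inequality, with probability at least $0.95$ the shifted law belongs to the class $\mathcal L$ of measures that satisfy $\mathrm{LSI}(1)$ and have mean of length at most $\sqrt d$. Assume this, and set $\eta=\epsilon^3/540$.

**A small net**

Apply Theorem 1.6 with accuracy $\eta$ to a measure in $\mathcal L$. Adding unused variables, we may take $m=\lfloor Ld\rfloor$.

Expand the coordinates $F_i$ of $F$ in Hermite polynomials. The part of $F_i$ of degree greater than $r$ has squared norm at most $\mathbf E|\nabla F_i(G)|^2/r\le L^2/r$. With $r=\lceil L^2/\eta^2\rceil$, the truncation $\tilde F$ therefore satisfies
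$$\|F(G)-\tilde F(G)\|\le\eta,\qquad \|\tilde F(G)\|\le\|F(G)\|\le\sqrt2+\eta\le3 .$$

Polynomial maps of degree at most $r$ form a Euclidean space of dimension at most $d(m+1)^r$. Its ball of radius $3$ has an $\eta$-net with at most $(7/\eta)^{d(m+1)^r}$ elements. Every measure in $\mathcal L$ is within $W$-distance $3\eta$ of the law generated by an element of this net.

For each element, choose one measure in $\mathcal L$ within $3\eta$ of its law, if there is one. This gives a $6\eta$-net $\mathcal N\subset\mathcal L$ with
$$\ln|\mathcal N|\le d(Ld+1)^r\ln(7/\eta).$$

**Choosing from the net**

We use the minimum-distance method of Yatracos [24]. Let $W_1$ be the Kantorovich distance for the metric $|x-y|/\sqrt d$, so that $W_1\le W$. For each pair in $\mathcal N$, fix a function that is $1$-Lipschitz in this metric and attains their distance in Kantorovich duality. Let $\delta(\nu,\nu')$ be the maximum of $|\int f\,d\nu-\int f\,d\nu'|$ over these functions. Then $\delta\le W_1$, with equality on $\mathcal N$.

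Let $\bar\mu$ be the empirical measure of $n=\lceil2\eta^{-2}\ln(40|\mathcal N|^2)\rceil$ samples. By Gaussian concentration and a union bound, $\delta(\bar\mu,\mu)\le\eta$ with probability at least $0.95$.

Return the $\hat\mu\in\mathcal N$ that minimizes $\delta(\hat\mu,\bar\mu)$. If $\nu\in\mathcal N$ is within $6\eta$ of $\mu$, then
$$W_1(\hat\mu,\nu)=\delta(\hat\mu,\nu)\le2\delta(\nu,\bar\mu)\le14\eta .$$
Hence $W_1(\hat\mu,\mu)\le20\eta$.

For a law in $\mathcal L$, the Poincaré inequality gives $\mathbf E|X|^2\le2d$ and $\mathrm{Var}|X|^2\le8d$, so $\mathbf E|X|^4\le16d^2$. Interpolating between the first and fourth moments in an optimal $W_1$-coupling,
$$W(\hat\mu,\mu)\le4^{2/3}(20\eta)^{1/3}\le\epsilon .$$
The sample size is at most $d^{k(\epsilon)}$, because $L$ and $r$ depend only on $\epsilon$.

For the second claim, return the entropy of any measure with $J\le B$ that lies within $W$-distance $\epsilon\sqrt C$ of $\hat\mu$. On the event above, $\mu$ is one such measure. Applying (F3) in both directions bounds the error by $2\epsilon\sqrt{BC}$ per coordinate. ∎

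## 4 Entropy approximation for discrete sources

We pass from words to vectors by adding noise. For $\lambda>0$, represent a letter $a$ by $\lambda e_a\in\mathbb R^b$. Represent a word $x$ by the concatenation $\iota(x)\in\mathbb R^{bd}$ of these blocks.

**Proposition 4.1:** *If $X$ is drawn from a $(C,\ell)$-log-Sobolev source and $Z$ is an independent standard Gaussian vector, then the law of $\iota(X)+Z$ satisfies $\mathrm{LSI}\big(1+8Ce^{2\ell\lambda^2}\big)$.*

See Section 5.3 for the proof.

**Proof of Theorem 1.4**

Set $\eta=(\epsilon/(10b))^2$ and $\lambda^2=32\ln(4b/\eta)$. The estimator turns its samples into samples from the law $\mu$ of $\iota(X)+Z$. By Proposition 4.1 and Theorem 1.7, $d^k$ samples give a measure $\hat\mu$ with $W_2(\mu,\hat\mu)^2\le\eta d$, with probability at least $0.9$. Here $k$ depends only on $b,\ell,C,\epsilon$.

Round a vector to a word by taking the largest coordinate in each block. Let $Q$ be the image of $\hat\mu$ under rounding.

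There is a coupling in which $\iota(X)+Z+E$ has law $\hat\mu$ and $\mathbf E|E|^2\le\eta d$. Block $i$ is rounded to $X_i$ unless $\|Z_i\|_\infty\ge\lambda/4$ or $|E_i|\ge\lambda/4$. Therefore
$$\bar d(P,Q)\le2be^{-\lambda^2/32}+16\eta/\lambda^2\le\eta .$$

Return $\hat H=H(Q)$. Let $\hat P$ be obtained from $Q$ by independently replacing each letter, with probability $\eta$, by a uniform letter. Then $\bar d(P,\hat P)\le2\eta\le\epsilon$.

If $x$ and $y$ differ in $j$ places, then $\hat P(x)\ge Q(y)(\eta/b)^j(1-\eta)^d$. Take logarithms and average over an optimal coupling of $P$ and $Q$. This gives
$$H(P)+\sum_xP(x)\log\frac{P(x)}{\hat P(x)}\le H(Q)+\omega d,\tag{2}$$
where $\omega=\eta\log(b/\eta)+\log\frac1{1-\eta}\le\epsilon/2$.

In particular $H(P)\le H(Q)+\omega d$. The same argument with $P$ and $Q$ exchanged gives $H(Q)\le H(P)+\omega d$. Substituting this in (2) bounds the relative entropy by $2\omega d\le\epsilon d$. ∎

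**Proof of Corollary 1.5**

Apply the theorem with accuracy $\epsilon\alpha/4$ and subtract $\epsilon\alpha d/4$ from the estimate. The result lies between $(1-\epsilon/2)H(P)$ and $H(P)$, and $1-\epsilon/2\ge1/(1+\epsilon)$. Finally, $d\le\alpha^{-1}\log q_{ef}(P)$. ∎

## 5 Appendix

### 5.1 Proof of Proposition 2.1

It is classical that the midpoint of a Wasserstein geodesic is carried to either endpoint by a $2$-Lipschitz map. We need a version for approximate midpoints. Inequality (3) below is due to Carlier [7].

**Lemma 5.1:** *Suppose that $W(A,B)\le a$, $W(B,A')\le a$ and $W(A,A')^2\ge4a^2-e^2$, where $e\ge0$. Then some $2$-Lipschitz map $T$ satisfies $W(T(B),A)\le(1+1/\sqrt2)\,e$.*

**Proof:** Glue two optimal couplings, so that $\|A-B\|\le a$ and $\|A'-B\|\le a$. Then $4a^2-e^2\le\|A-A'\|^2\le4a^2$. The parallelogram identity gives
$$\|A+A'-2B\|^2\le4a^2-\|A-A'\|^2\le e^2 .$$

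By Kantorovich duality [22, Chapter 2], there is a proper lower semicontinuous convex function $\varphi$, with conjugate $\varphi^*$, such that $\mathbf E\varphi(A)+\mathbf E\varphi^*(A')$ is the largest expected inner product over couplings of the two laws. Hence
$$\tfrac1d\,\mathbf E\big[\varphi(A)+\varphi^*(A')-A\cdot A'\big]=\tfrac12\big(\|A-A'\|^2-W(A,A')^2\big)\le e^2/2 .$$

Let $p(z)$ be the minimizer of $\varphi(p)+|p-z|^2/2$. This proximal map is defined on all of $\mathbb R^d$ and is $1$-Lipschitz, and $z-p(z)$ is a subgradient of $\varphi$ at $p(z)$. For $p=p(x+y)$ we therefore have
$$\varphi(x)\ge\varphi(p)+(x+y-p)\cdot(x-p),\qquad \varphi^*(y)\ge y\cdot p-\varphi(p).$$
Adding the two inequalities,
$$\varphi(x)+\varphi^*(y)-x\cdot y\ge|x-p(x+y)|^2.\tag{3}$$

Take $T(z)=p(2z)$. Then
$$\|A-T(B)\|\le\|A-p(A+A')\|+\|A+A'-2B\|\le e/\sqrt2+e .$$
∎

To prove the proposition, put $J_0=J(Y)$, $J_1=J(Y_{2t})$ and $a=t\sqrt{J_0}$. By (F1) and (F2), both $W(Y,Y_t)$ and $W(Y_t,Y_{2t})$ are at most $a$. By (F1) and (F3),
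$$2tJ_1\le h(Y_{2t})-h(Y)\le\sqrt{J_0}\,W(Y,Y_{2t}).$$
Therefore
$$4a^2-W(Y,Y_{2t})^2\le4t^2\,\frac{J_0^2-J_1^2}{J_0}\le8t^2(J_0-J_1).$$
The lemma applies to $Y,Y_t,Y_{2t}$, and $(1+1/\sqrt2)\sqrt8<5$. ∎

### 5.2 Proof of Proposition 2.3

Write $e^{-V_s}$ for the density of $\mu_s$. We first state two lemmas, then deduce the proposition, and prove the lemmas last.

**Lemma 5.2:** *We have $\nabla^2V_s\preceq\frac1{2s}\mathrm{Id}$. If $s\ge\theta$ and $D(U\|\mu_s)\le1$, then $\|\nabla V_s(U)\|\le1/\theta$.*

**Lemma 5.3:** *If $(Y,r)$ is a state and $r+t\le1/2$, then $\Delta(Y_t,r+t)\le e^{-t}\Delta(Y,r)$.*

Let $(U,s)$ be the given state. By data processing, $I(X;U_u)$ and $D(U_u\|\mu_{s+u})$ are both non-increasing in $u$. For $0\le u\le\theta/2$ it follows that
$$\Phi(U_u,s+u)\le\Phi(U,s)+\theta^{-2}u\le2/\theta.\tag{4}$$
In particular $s+u\le2\theta$ and $D(U_u\|\mu_{s+u})\le2\theta^3\le1$. Lemma 5.2 now gives
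$$\|\nabla V_{s+u}(U_u)\|\le1/\theta\qquad(0\le u\le\theta/2).\tag{5}$$

Set $M=\theta^{-9}$ and $R=\lceil225\,\theta^{-20}\rceil\le\theta^{-22}$. Define the time scales
$$\tau_j=\tfrac\theta2\,(2M+1)^{j-R},\qquad0\le j\le R .$$
Since $\ln(2M+1)\le2/\theta$, we have $\tau_0\ge\exp(-3\theta^{-23})$. For the second alternative it is thus enough to decrease $\Phi$ by $\tau_0$.

**Case 1: $J(U_{\tau_0})>9\theta^{-2}$.**

By (F1), the same bound holds at all times $u\le\tau_0$. By (5) and the triangle inequality, $J(U_u\|\mu_{s+u})\ge4\theta^{-2}$ at these times. Then (F5) gives
$$\Phi(U_{\tau_0},s+\tau_0)\le\Phi(U,s)-4\theta^{-6}\tau_0+\theta^{-2}\tau_0\le\Phi(U,s)-\tau_0 .$$

**Choice of scale.**

From now on assume $J(U_{\tau_0})\le9\theta^{-2}$. The $R$ differences $J(U_{\tau_j})-J(U_{\tau_{j+1}})$ are nonnegative and sum to at most $9\theta^{-2}$. So one of them is at most $(5M)^{-2}$. For this $j$, put
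$$\sigma=\tau_j,\qquad t=M\sigma,\qquad Y=U_\sigma,\qquad r=s+\sigma .$$
Then $\sigma+2t=\tau_{j+1}\le\theta/2$, and
$$J(Y)\le9\theta^{-2},\qquad J(Y)-J(Y_{2t})\le(5M)^{-2}.\tag{6}$$

If $\Delta(Y,r)\le\theta$, the first alternative of the proposition holds. Otherwise Lemma 5.3 gives
$$\Delta(Y,r)-\Delta(Y_t,r+t)\ge(1-e^{-t})\theta\ge\theta t/2 .$$
So one of the two terms of $\Delta$ drops by at least $\theta t/4$.

**Case 2: $D(Y_t\|\mu_{r+t})\le D(Y\|\mu_r)-\theta t/4$.**

Here we keep the noise. The state $(Y_t,r+t)$ is one move away from $(U,s)$, and
$$\Phi(Y_t,r+t)\le\Phi(U,s)+\theta^{-2}(\sigma+t)-\theta^{-3}t/4\le\Phi(U,s)-2\theta^{-2}t .$$
We used $\sigma\le t$ and $\theta\le1/16$. The decrease is at least $\tau_0$.

**Case 3: $I(X;Y_t)\le I(X;Y)-\theta t/4$.**

Here we undo the noise. By Proposition 2.1 and (6), some $2$-Lipschitz map $T$ satisfies $W(T(Y_t),Y)\le\sigma$. Let $Y'=(T(Y_t))_\sigma$. The state $(Y',r)$ is one move away from $(U,s)$.

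Data processing gives
$$I(X;Y')\le I(X;Y)-\theta t/4.\tag{7}$$

By (F4), $h(Y')\ge h(Y)-\sigma/2$. By (F2) and (6),
$$W(Y',Y)\le W(Y',Y_\sigma)+W(Y_\sigma,Y)\le\sigma+3\sigma/\theta\le4\sigma/\theta .$$
Apply Taylor's formula to $V_r$ along an optimal coupling of these two laws. Using Lemma 5.2, the bound (5), and $\sigma\le\theta/2\le r/2$, we get
$$\tfrac1d\big(\mathbf EV_r(Y')-\mathbf EV_r(Y)\big)\le\frac1\theta\cdot\frac{4\sigma}\theta+\frac1{4r}\cdot\frac{16\sigma^2}{\theta^2}\le\frac{6\sigma}{\theta^2}.$$
Since $D(Y\|\mu_r)=\frac1d\mathbf EV_r(Y)-h(Y)$, and likewise for $Y'$,
$$D(Y'\|\mu_r)\le D(Y\|\mu_r)+7\sigma\theta^{-2}.\tag{8}$$

Combining (4), (7) and (8) with $t=\theta^{-9}\sigma$,
$$\Phi(Y',r)\le\Phi(U,s)+\sigma\big(\theta^{-2}+7\theta^{-6}-\theta^{-8}/4\big)\le\Phi(U,s)-\sigma .$$
As $\sigma\ge\tau_0$, the proposition follows. ∎

**Proof** (of Lemma 5.2): Write $X_s=X+\sqrt{2s}\,Z$. Differentiating the Gaussian convolution gives
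$$\nabla V_s(y)=\frac{\mathbf E[Z\mid X_s=y]}{\sqrt{2s}},\qquad \nabla^2V_s(y)=\frac{\mathrm{Id}-\mathrm{Cov}(Z\mid X_s=y)}{2s}.$$
The second formula proves the first claim. By the first formula and Jensen's inequality,
$$\int e^{s|\nabla V_s|^2/2}\,d\mu_s\le\mathbf Ee^{|Z|^2/4}=2^{d/2}.$$
The variational formula for relative entropy then gives
$$\tfrac s2\|\nabla V_s(U)\|^2\le D(U\|\mu_s)+\tfrac12\ln2\le\tfrac32 .$$
Thus $\|\nabla V_s(U)\|^2\le3/\theta\le\theta^{-2}$. ∎

**Proof** (of Lemma 5.3): For $u\le t$ the measure $\mu_{r+u}$ satisfies $\mathrm{LSI}(2)$. Hence $D(\nu_u\|\mu_{r+u})\le J(\nu_u\|\mu_{r+u})$ for every regular law $\nu$. By (F5), $D(\nu_t\|\mu_{r+t})\le e^{-t}D(\nu\|\mu_r)$. Apply this to the conditional law of $Y$ given $X$, and average using (1). ∎

### 5.3 Proof of Proposition 4.1

Let $g$ be a test function for the log-Sobolev inequality. Let $\gamma_z$ be the standard Gaussian measure centered at $z$, and let $F(z)=\int g\,d\gamma_z$.

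**Lemma 5.4:** *Let $z'=z+\rho v$, where $\rho>0$ and $v$ is a unit vector. Then*
$$\big(F(z')-F(z)\big)\ln\frac{F(z')}{F(z)}\le4e^{\rho^2}\int\frac{(\partial_vg)^2}{g}\,(d\gamma_z+d\gamma_{z'}).$$

**Proof:** For $0\le u\le\rho$, let $f(u)=F(z+uv)$ and $j(u)=\int(\partial_vg)^2/g\;d\gamma_{z+uv}$. By Cauchy–Schwarz, $f'^2/f\le j$. By symmetry we may assume $a=\ln(f(\rho)/f(0))>0$.

Suppose first that $a\ge\rho^2$. The function $\ln f(u)+u^2/2$ is the logarithm of a Laplace transform, and so is convex. Hence $a\le\rho^2/2+\rho f'(\rho)/f(\rho)$, which gives $f'(\rho)/f(\rho)\ge a/(2\rho)$. Therefore
$$j(\rho)\ge f(\rho)\frac{a^2}{4\rho^2}\ge\frac{f(\rho)\,a}{4},$$
which implies the claim.

Now suppose $a<\rho^2$. The densities satisfy $\gamma_{z+uv}\le e^{\rho^2/8}(\gamma_z+\gamma_{z'})$. Integrating $|(\sqrt f)'|\le\sqrt j/2$ gives
$$\big(\sqrt{f(\rho)}-\sqrt{f(0)}\big)^2\le\tfrac14\rho^2e^{\rho^2/8}\big(j(0)+j(\rho)\big).$$
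The left side of the claim equals this square multiplied by $a\coth(a/4)\le4+a\le4+\rho^2$. Finally, $\frac14(4+\rho^2)\rho^2e^{\rho^2/8}\le4e^{\rho^2}$. ∎

Let $\mu=\sum_xP(x)\gamma_{\iota(x)}$ and $\mathcal I=\int|\nabla g|^2/g\;d\mu$. We have
$$\mathrm{Ent}_\mu\, g=\sum_xP(x)\,\mathrm{Ent}_{\gamma_{\iota(x)}}g+\mathrm{Ent}_P(F\circ\iota).$$
The first term is at most $\mathcal I/2$, by the Gaussian log-Sobolev inequality.

For the second term, use Definition 1.2 and apply the lemma to each transition from $x$ to $y$. Here $\rho^2\le2\ell\lambda^2$, and $(\partial_vg)^2\le\sum_{i:\,x_i\ne y_i}|\nabla_ig|^2$, where $\nabla_i$ is the gradient in block $i$. Reversibility and the bound on the rates give
$$\mathrm{Ent}_P(F\circ\iota)\le4Ce^{2\ell\lambda^2}\sum_{x,i}P(x)\sum_{y:\,y_i\ne x_i}\kappa(x,y)\int\frac{|\nabla_ig|^2}g\,d\gamma_{\iota(x)}\le4Ce^{2\ell\lambda^2}\mathcal I .$$
Adding the two bounds proves the proposition. ∎

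### 5.4 Proof of Proposition 1.8

Let $S$ be uniform in $\{0,1\}^r$, and let $S^j$ be $S$ with bit $j$ flipped. Define
$$\kappa(x,y)=\frac1w\sum_j\Pr\big[f(S^j)=y\mid f(S)=x\big].$$
These rates are reversible because the pair $(S,S^j)$ is exchangeable. The two locality assumptions give property 2 of Definition 1.2.

Tensorization of entropy on the cube, together with the two-point bound $\mathrm{Ent}\,F\le\mathrm{Cov}(F,\ln F)$, gives
$$\mathrm{Ent}_PF\le\frac14\sum_j\mathbf E\Big[\big(F(f(S))-F(f(S^j))\big)\ln\frac{F(f(S))}{F(f(S^j))}\Big].$$
This is property 3 with $C=w/2$.

For the second claim we use Gallager's codes [12]. For every $\alpha>0$ there are $w$ and $c>0$ such that, for infinitely many $d$, some binary $r\times d$ matrix $A$ with $r\le\alpha d$ has at most $w$ ones in each row and column, and any $\lfloor cd\rfloor$ of its columns are linearly independent. Take $f(S)=SA$ over $\mathbb F_2$. ∎

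### 5.5 Proof of Proposition 1.9

For $p\ge5$, consider the pure $p$-spin model on $\{\pm1\}^d$:
$$P(x)\propto e^{\mathcal H(x)},\qquad \mathcal H(x)=\beta d^{-(p-1)/2}\sum g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.$$
The sum is over distinct indices, and the coefficients are independent standard Gaussians.

We use the following case of [2, Theorem 6]. There are absolute constants $0<a\le1/4$ and $C_0\ge1$ such that, for $\beta=a(2^pp^3\log p)^{-1/2}$, the Glauber dynamics makes $P$ a $(C_0,1)$-log-Sobolev source with probability $1-o(1)$ as $d\to\infty$.

Let $K(x,y)=\mathbf E\,\mathcal H(x)\mathcal H(y)$ and $v=K(x,x)=(1-o(1))\beta^2d$. For independent uniform $x,y$, the variable $K$ is a centered polynomial of degree $p$ in the signs $x_iy_i$, with variance $v^2/\binom dp$. Comparing sampling of indices with and without replacement gives
$$|K|\le\beta^2\big((x\cdot y)^2/d+p^2\big),$$
so $\mathbf Ee^{2|K|}\le2$. By Cauchy–Schwarz and hypercontractivity,
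$$\mathbf Ee^K\le1+\tfrac12\mathbf EK^2e^{|K|}\le1+O_p(d^{2-p}).\tag{9}$$

**The entropy is small.** Let $\Xi=\mathbf E_xe^{\mathcal H(x)-v/2}$. It has mean $1$, and by (9) it has variance $o(1)$. Let $B=\{x:\mathcal H(x)>v/2\}$. Gaussian tail bounds show that both $2^{-d}|B|$ and $\Xi\,P(B^c)$ have expectation at most $e^{-v/8}$.

Hence, with probability $1-o(1)$, we have $|B|\le2^de^{-v/10}$ and $P(B)\ge1/2$. In that case, for large $d$,
$$H(P)\le d+1-v/20\le d-\beta^2d/25 .$$

**The sample looks uniform.** Let $\Lambda(x^1,\dots,x^n)$ be the density of $n$ samples relative to the uniform law, averaged over $\mathcal H$. A Gaussian change of measure shifts $\mathcal H$ by $\sum_iK(\cdot,x^i)$. Applying Jensen's inequality to $\Xi^{-n}$ after this shift gives
$$\Lambda\ge\exp\Big(\sum_{i<j}K(x^i,x^j)\Big)\Big(\mathbf E_x\exp\sum_iK(x,x^i)\Big)^{-n}.$$
For uniform $x^1,\dots,x^n$, a second use of Jensen's inequality and (9) give
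$$-\mathbf E\ln\Lambda\le n^2\ln\mathbf Ee^K=O_p(n^2d^{2-p}).$$
If $n\le d^{p/2-2}$, Pinsker's inequality shows that the law of the sample is at total variation distance $o(1)$ from uniform.

The uniform source is also a $(C_0,1)$-log-Sobolev source. Take the largest $p$ with $\beta^2>50\epsilon$, so that $p=\Theta(\log(1/\epsilon))$. An estimator with error $\epsilon d$ would distinguish $P$ from the uniform source, so it needs more than $d^{p/2-2}$ samples. ∎
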